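# Superlinear convergence of ZeroFPR: a short proof from two quadratic bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Themelis, Stella and Patrinos showed that ZeroFPR, their linesearch method for the sum of two nonconvex functions, converges superlinearly at a strong local minimum if its directions satisfy the Dennis-Moré condition, and that Broyden directions do. We give an elementary, self-contained proof of both statements. One two-sided bound on the forward-backward envelope yields nonsingularity of the Jacobian of the residual, acceptance of the unit stepsize, and square-summability of the errors. The last property is all that the Broyden update needs. The envelope is never differentiated, and no use is made of prox-regularity, the Kurdyka-Łojasiewicz inequality or a preliminary linear rate. The linesearch may be nonmonotone, and no bound on the quasi-Newton matrices is assumed.

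## 1. Introduction

This paper concerns the local behavior of an algorithm for the problem

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),
\tag{1.1}
$$

whose data are always subject to the following requirements.

**Assumption I** (Basic assumption).

1. $f:\mathbb R^n\to\mathbb R$ has an $L_f$-Lipschitz gradient.
2. $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous. There is $\gamma_g\in(0,\infty]$ such that $g+\frac1{2\gamma}\|\cdot\|^2$ is bounded below for all $\gamma\in(0,\gamma_g)$.
3. $\varphi$ attains its minimum.

The algorithm ZeroFPR of Themelis, Stella and Patrinos [16] follows each forward-backward step with a linesearch on the *forward-backward envelope* (FBE) of Patrinos and Bemporad [10]. The main result of [16] concerns runs that converge to a strong local minimum, and it has two parts. Under the Dennis-Moré condition, unit stepsizes are eventually accepted and the rate is superlinear [16, Thm. 5.10]. Moreover, Broyden directions satisfy that condition [16, Thm. 5.11].

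The original proof rests on two bodies of theory. The first is a second-order analysis of the FBE, built on results of Poliquin and Rockafellar on prox-regular functions. It shows that the FBE has a positive definite Hessian and that the forward-backward residual has a nonsingular Jacobian [16, Thms. 4.7, 4.10, 4.11]. The second is a Kurdyka-Łojasiewicz (KL) analysis, which gives a linear rate and hence summable errors in the Broyden update [16, Thms. 5.8, 5.9].

Later work on related algorithms has shortened one step: unit stepsizes can be obtained from quadratic growth, without a Taylor expansion of the merit function [18, Thm. 5.3], [3, Thm. 10]. The other steps have persisted. Both [15, Thm. III.5] and [3, Thm. 13] take nonsingularity from [16] and use strict differentiability. The Broyden results [17, Thm. 4.8] and [14, Thm. 7] assume that the quasi-Newton matrices are bounded.

### 1.1. Contributions

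We prove both parts of the result without either body of theory.

- Nonsingularity of the Jacobian follows by chaining one inequality along a line (Theorem 3.3). No formula for the Jacobian is needed, and no second derivative of $f$, $g$ or the FBE.
- The Dennis-Moré theorem then holds whenever the residual is differentiable at the limit point, even if it is multivalued nearby (Theorem 4.3).
- The Broyden theorem follows from the square-summability that the linesearch enforces for arbitrary directions (Theorem 4.4).

We also prove directly that the Jacobian exists under the hypotheses of [16] (Proposition 3.2). Beyond calculus and linear algebra, the only result we import is Fact 2.1, on existence and limits of proximal points. As in [16, Thms. 5.10, 5.11], convergence of the iterates is a hypothesis. The separate KL-based conditions for convergence in [16] are neither used nor reproved.

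### 1.2. Organization of the paper

Section 2 fixes notation. Section 3 contains the bounds on the FBE and their consequences for the residual, with one proof placed in Appendix A. Section 4 recalls the algorithm, credits the borrowed ideas, and proves the two convergence theorems.

## 2. Preliminaries

### 2.1. Notation

Norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. For nonnegative sequences, $\alpha_k=o(\beta_k)$ means that eventually $\alpha_k\le\varepsilon_k\beta_k$ with $\varepsilon_k\to0$. A sequence $z^k\to z^\star$ converges *superlinearly* if $\|z^{k+1}-z^\star\|=o(\|z^k-z^\star\|)$.

A point $x^\star\in\operatorname{dom}\varphi$ is a *strong local minimum* if, for some $\mu>0$,

$$
\varphi(x)\ge\varphi(x^\star)+\mu\|x-x^\star\|^2\qquad\text{for all $x$ near $x^\star$.}
\tag{2.1}
$$

A mapping $R:\mathbb R^n\rightrightarrows\mathbb R^n$ with nonempty values is *differentiable at $x^\star$ with Jacobian $J$* if $R(x^\star)$ is a singleton $\{r^\star\}$ and

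$$
\sup_{r\in R(x)}\|r-r^\star-J(x-x^\star)\|=o(\|x-x^\star\|)\qquad\text{as }x\to x^\star.
$$

For single-valued mappings this is the usual notion.

### 2.2. Forward-backward iterations

Fix a stepsize $0<\gamma<\min\{\gamma_g,1/L_f\}$ and let

$$
\ell_\gamma(z;x):=f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2\gamma}\|z-x\|^2+g(z).
$$

The FBE, the forward-backward operator and the residual are, respectively,

$$
\varphi_\gamma(x):=\inf_z\ell_\gamma(z;x),\qquad
T_\gamma(x):=\operatorname*{argmin}_z\ell_\gamma(z;x),\qquad
R_\gamma(x):=\tfrac1\gamma\bigl(x-T_\gamma(x)\bigr).
$$

Since $T_\gamma(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$ and $\nabla f$ is continuous, the standard properties of proximal mappings carry over.

**Fact 2.1** ([13, Thm. 1.25]). *For every $x$, the value $\varphi_\gamma(x)$ is finite and $T_\gamma(x)\neq\emptyset$. If $x_j\to x$ and $\bar x_j\in T_\gamma(x_j)$, then $(\bar x_j)$ is bounded and its cluster points lie in $T_\gamma(x)$.*

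## 3. Forward-backward envelope

### 3.1. Basic properties

Put $a:=\frac{1-\gamma L_f}{2\gamma}>0$ and $b:=\frac{1+\gamma L_f}{2\gamma}$.

**Lemma 3.1** (Two quadratic bounds). *For all $x,z\in\mathbb R^n$ and $\bar x\in T_\gamma(x)$,*

$$
\varphi(\bar x)+a\|x-\bar x\|^2\ \le\ \varphi_\gamma(x)\ \le\ \varphi(z)+b\|x-z\|^2.
\tag{3.1}
$$

*Proof.* Lipschitz continuity of $\nabla f$ gives $|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\frac{L_f}2\|z-x\|^2$. Hence

$$
\varphi(z)+a\|x-z\|^2\le\ell_\gamma(z;x)\le\varphi(z)+b\|x-z\|^2 .
$$

Now use $\ell_\gamma(\bar x;x)=\varphi_\gamma(x)\le\ell_\gamma(z;x)$. ∎

### 3.2. The Jacobian of the residual

The Dennis-Moré condition involves the Jacobian of $R_\gamma$ at the limit point. We first record when it exists. For $x^\star\in\operatorname{dom}g$ and $t>0$, let

$$
q_t(w):=\frac{g(x^\star+tw)-g(x^\star)+t\langle\nabla f(x^\star),w\rangle}{t^2/2}.
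$$

**Assumption II.** At the point $x^\star$:

1. $\nabla f$ is differentiable.
2. As $t\downarrow0$, the functions $q_t$ epi-converge to $q(w)=\langle w,Mw\rangle+\delta_S(w)$, where $M$ is a symmetric matrix and $\delta_S$ is the indicator function of a linear subspace $S$.

Epi-convergence means the following, for all $t_j\downarrow0$ and all $w$. Every sequence $w_j\to w$ satisfies $\liminf q_{t_j}(w_j)\ge q(w)$, and some *recovery sequence* $w_j\to w$ satisfies $q_{t_j}(w_j)\to q(w)$.

This is Assumption II of [16], with prox-regularity, continuity of $\nabla^2f$ and all strictness requirements removed.

**Proposition 3.2** (Existence). *Let Assumption II hold at a local minimum $x^\star$ of $\varphi$ with $T_\gamma(x^\star)=\{x^\star\}$. Then $R_\gamma$ is differentiable at $x^\star$.*

*Proof.* See Appendix A. ∎

The next result replaces the second-order theory of the FBE. Along a null direction of the Jacobian, $N$ steps of length $t$ can raise the cost only by order $Nt^2$, whereas quadratic growth demands order $N^2t^2$.

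**Theorem 3.3** (Nonsingularity). *Let $x^\star$ be a strong local minimum of $\varphi$ with $R_\gamma(x^\star)=\{0\}$. If $R_\gamma$ is differentiable at $x^\star$, then its Jacobian $J$ is nonsingular.*

*Proof.* Suppose that $Jv=0$ with $\|v\|=1$, and fix an integer $N>b/\mu$. For $t>0$ and $j=0,\dots,N$, let $x_j=x^\star+jtv$ and pick $z_j\in T_\gamma(x_j)$. Then $z_0=x^\star$, and $Jv=0$ gives $z_j=x_j+o(t)$ as $t\downarrow0$. By (3.1),

$$
\varphi(z_j)\le\varphi_\gamma(x_j)\le\varphi(z_{j-1})+b\|x_j-z_{j-1}\|^2=\varphi(z_{j-1})+bt^2+o(t^2).
$$

Summing over $j=1,\dots,N$ and using (2.1),

$$
\mu N^2t^2+o(t^2)=\mu\|z_N-x^\star\|^2\le\varphi(z_N)-\varphi(x^\star)\le Nbt^2+o(t^2).
$$

Thus $\mu N\le b$, a contradiction. ∎

## 4. ZeroFPR algorithm

### 4.1. Overview

> **Algorithm ZeroFPR** [16]. Fix $\beta,p_{\min}\in(0,1)$, $\sigma\in(0,a\gamma^2)$ and $x^0\in\mathbb R^n$. Put $\bar\Phi_0=\varphi_\gamma(x^0)$. For $k=0,1,\dots$:
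>
> 1. Pick $\bar x^k\in T_\gamma(x^k)$ and put $r^k=(x^k-\bar x^k)/\gamma$. Stop if $r^k=0$.
> 2. Pick $d^k\in\mathbb R^n$.
> 3. Put $x^{k+1}=\bar x^k+\tau_kd^k$, where $\tau_k$ is the first of $1,\beta,\beta^2,\dots$ for which
> $$\varphi_\gamma(x^{k+1})\le\bar\Phi_k-\sigma\|r^k\|^2.\tag{4.1}$$
> 4. Put $\bar\Phi_{k+1}=(1-p_k)\bar\Phi_k+p_k\varphi_\gamma(x^{k+1})$, with any $p_k\in[p_{\min},1]$.

As in [16], only runs that do not terminate are considered.

#### 4.1.1. Globalization strategy

**Lemma 4.1** (Linesearch). *For arbitrary directions, step 3 is well defined, $\sum_k\|r^k\|^2<\infty$, and*

$$
\varphi(\bar x^k)<\bar\Phi_k-\sigma\|r^k\|^2\qquad\text{for all }k.
\tag{4.2}
$$

*Proof.* Suppose that $\varphi_\gamma(x^k)\le\bar\Phi_k$, as is true for $k=0$. The lower bound in (3.1) gives (4.2), because $\sigma<a\gamma^2$. The upper bound gives $\varphi_\gamma(\bar x^k+\tau d^k)\le\varphi(\bar x^k)+b\tau^2\|d^k\|^2$, so every small $\tau$ passes the test (4.1). By (3.1), (4.1) and step 4,

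$$
\min\varphi\le\varphi_\gamma(x^{k+1})\le\bar\Phi_{k+1}\le\bar\Phi_k-\sigma p_{\min}\|r^k\|^2 .
$$

This completes the induction, and summing over $k$ gives square-summability. ∎

#### 4.1.2. Choice of the directions: Broyden's method

The Broyden directions of [16] use Powell's safeguard [12]. Fix $\bar\vartheta\in(0,1)$ and an invertible matrix $H_0$. At iteration $k$, pick $\bar r^k\in R_\gamma(\bar x^k)$ and set

$$
d^k=-H_k\bar r^k,\qquad
H_{k+1}=H_k+\frac{(s_k-H_ky_k)\,s_k^\top H_k}{\langle s_k,(1/\vartheta_k-1)s_k+H_ky_k\rangle}.
\tag{4.3}
$$

Here $s_k=x^{k+1}-\bar x^k=\tau_kd^k$ and $y_k=r^{k+1}-\bar r^k$. With $\kappa_k=\langle H_ky_k,s_k\rangle/\|s_k\|^2$ and $\operatorname{sign}0=1$,

$$
\vartheta_k=
\begin{cases}
1&\text{if }|\kappa_k|\ge\bar\vartheta,\\[2pt]
\dfrac{1-\operatorname{sign}(\kappa_k)\bar\vartheta}{1-\kappa_k}&\text{otherwise.}
\end{cases}
$$

The formulas presuppose $s_k\ne0$. This fails only if $\bar r^k=0$, in which case a zero of $R_\gamma$ has been found.

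The number $1-\vartheta_k+\vartheta_k\kappa_k$ equals $\kappa_k$ in the first case and $\pm\bar\vartheta$ in the second, so it is nonzero. By the Sherman-Morrison formula, every $H_k$ is therefore invertible, and $B_k:=H_k^{-1}$ satisfies

$$
B_{k+1}=B_k+\vartheta_k\frac{(y_k-B_ks_k)s_k^\top}{\|s_k\|^2},\qquad |1-\vartheta_k|\le\bar\vartheta .
\tag{4.4}
$$

The last bound holds because $|1-\vartheta_k|=(\bar\vartheta-|\kappa_k|)/(1-\kappa_k)$ in the second case.

### 4.2. Connections with other proofs

Several of our ingredients are known.

- The lower bound in (3.1) is [16, Prop. 4.3], and both bounds are implicit in the Bregman description of the FBE in [1]. Lemma 4.1 is essentially contained in [16, Lem. 5.1, Thm. 5.6].
- Proposition 3.2 is a pointwise counterpart of results in [11]. Its proof is the usual passage from epi-convergence to convergence of minimizers [13, Ch. 7].
- The first step in the proof of Theorem 4.3 is the classical computation of [5]. Accepting unit steps by means of quadratic growth follows [18, 3]; see also [7].
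- Telescoping the Frobenius error of Broyden matrices goes back to [4, 5]. Li and Fukushima [8] exploit square-summable steps in a Broyden linesearch method. An [2] uses square-summable secant errors for BFGS, after deriving them from a linear rate.

Two steps are, to our knowledge, new. One is the chaining argument of Theorem 3.3. The other is the use of that theorem with Lemma 4.1 to control the Broyden update before any rate is known. These are the steps that remove the second-order and KL analyses.

### 4.3. Convergence results

Write $e^k:=x^k-x^\star$ and $\bar e^k:=\bar x^k-x^\star$. The following lemma holds for arbitrary directions.

**Lemma 4.2** (Errors and residuals). *Suppose that the iterates $x^k$ of ZeroFPR converge to a strong local minimum $x^\star$ of $\varphi$, at which $R_\gamma$ is differentiable with Jacobian $J$. Then $R_\gamma(x^\star)=\{0\}$, $J$ is nonsingular, and*

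$$
\|r^k\|=O(\|e^k\|),\qquad\|e^k\|=O(\|r^k\|),\qquad\|\bar e^k\|=O(\|e^k\|).
\tag{4.5}
$$

*In particular, $(e^k)$ and $(\bar e^k)$ are square-summable.*

*Proof.* By differentiability, $r^k$ tends to the only element of $R_\gamma(x^\star)$, which is $0$ by Lemma 4.1. Hence $r^k=Je^k+o(\|e^k\|)$, and $J$ is nonsingular by Theorem 3.3. Together with $\bar e^k=e^k-\gamma r^k$, this gives (4.5). The last claim follows from Lemma 4.1. ∎

**Theorem 4.3** (Superlinear convergence under the Dennis-Moré condition). *In the setting of Lemma 4.2, suppose that*

$$
\|\bar r^k+Jd^k\|=o(\|d^k\|)\qquad\text{for some }\bar r^k\in R_\gamma(\bar x^k).
\tag{4.6}
$$

*Then $\tau_k=1$ for all large $k$, and $x^k\to x^\star$, $\bar x^k\to x^\star$ and $r^k\to0$ superlinearly.*

*Proof.* We have

$$
J(\bar e^k+d^k)=(\bar r^k+Jd^k)-(\bar r^k-J\bar e^k)=o(\|d^k\|)+o(\|\bar e^k\|).
$$

Since $J$ is nonsingular and $\|d^k\|\le\|\bar e^k+d^k\|+\|\bar e^k\|$, it follows that

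$$
\|\bar e^k+d^k\|=o(\|\bar e^k\|).
\tag{4.7}
$$

For large $k$, apply in turn (3.1) with $z=x^\star$, (4.7), (2.1) and (4.2):

$$
\begin{aligned}
\varphi_\gamma(\bar x^k+d^k)
&\le\varphi(x^\star)+b\|\bar e^k+d^k\|^2
\le\varphi(x^\star)+\mu\|\bar e^k\|^2\\
&\le\varphi(\bar x^k)<\bar\Phi_k-\sigma\|r^k\|^2 .
\end{aligned}
$$

Thus $\tau_k=1$, and (4.7) becomes $\|e^{k+1}\|=o(\|\bar e^k\|)$. By (4.5), both $\|\bar e^{k+1}\|$ and $\|r^{k+1}\|$ are $O(\|e^{k+1}\|)$, while $\|\bar e^k\|$ is both $O(\|e^k\|)$ and $O(\|r^k\|)$. The three rates follow. ∎

For Broyden directions, [16] also assumes that $R_\gamma$ is *Lipschitz-continuously semidifferentiable* at $x^\star$, in the sense of [6]. Thus, near $x^\star$, the mapping $R_\gamma$ is single-valued and continuous, and it has directional derivatives satisfying

$$
\|R_\gamma'(x;v)-R_\gamma'(x^\star;v)\|\le L\|x-x^\star\|\,\|v\|.
$$

When $R'_\gamma(x^\star;v)=Jv$, the mean value inequality for $R_\gamma-J$ on the segment $[x,x']$ gives

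$$
\|R_\gamma(x')-R_\gamma(x)-J(x'-x)\|\le L\max\{\|x-x^\star\|,\|x'-x^\star\|\}\,\|x'-x\|
\tag{4.8}
$$

for $x,x'$ near $x^\star$ (cf. [6, Lem. 2.2]). Only this consequence is used.

**Theorem 4.4** (Superlinear convergence with Broyden directions). *In the setting of Lemma 4.2, suppose that (4.8) holds near $x^\star$ and that the directions are given by (4.3). Then (4.6) holds, and so do all conclusions of Theorem 4.3.*

*Proof.* Let

$$
E_k=B_k-J,\qquad u_k=\frac{s_k}{\|s_k\|},\qquad w_k=\frac{y_k-Js_k}{\|s_k\|}.
$$

By (4.8), $\|w_k\|\le L\max\{\|\bar e^k\|,\|e^{k+1}\|\}$ for large $k$. Lemma 4.2 therefore gives $\sum_k\|w_k\|^2<\infty$.

The update (4.4) reads $E_{k+1}=E_k+\vartheta_k(w_k-E_ku_k)u_k^\top$. Hence $E_{k+1}u_k=(1-\vartheta_k)E_ku_k+\vartheta_kw_k$, and by convexity of the square,

$$
\|E_{k+1}u_k\|^2\le\bigl(\bar\vartheta\|E_ku_k\|+2\|w_k\|\bigr)^2\le\bar\vartheta\|E_ku_k\|^2+\tfrac4{1-\bar\vartheta}\|w_k\|^2 .
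$$

The matrices $E_{k+1}$ and $E_k$ agree on $u_k^\perp$, so

$$
\begin{aligned}
\|E_{k+1}\|_F^2-\|E_k\|_F^2
&=\|E_{k+1}u_k\|^2-\|E_ku_k\|^2\\
&\le-(1-\bar\vartheta)\|E_ku_k\|^2+\tfrac4{1-\bar\vartheta}\|w_k\|^2 .
\end{aligned}
$$

Summing gives $\sum_k\|E_ku_k\|^2<\infty$. Finally, $B_kd^k=-\bar r^k$ and $u_k=d^k/\|d^k\|$, so

$$
\frac{\|\bar r^k+Jd^k\|}{\|d^k\|}=\|E_ku_k\|\to0 .\qquad∎
$$

### 4.4. Main remarks

**Remark 4.5** (The original statements are covered). Theorem 5.10 of [16] assumes convergence to a strong local minimum, a stronger form of Assumption II, and condition (4.6). That condition is stated in terms of the Jacobian of $R_\gamma$ at $x^\star$ and so presupposes its existence. The theorem is therefore a special case of Theorem 4.3.

Existence of the Jacobian need not be borrowed from [16] either. Lemma 4.1 gives $\bar x^k\to x^\star$, so $x^\star\in T_\gamma(x^\star)$ by Fact 2.1. Under Assumption II, Proposition 3.2 then shows that the Jacobian exists exactly when $R_\gamma(x^\star)$ is a singleton. This includes the situation of [16, Thm. 4.10], where $x^\star\in T_{\gamma'}(x^\star)$ for some $\gamma'>\gamma$. Indeed, in that case

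$$
\ell_\gamma(z;x^\star)>\ell_{\gamma'}(z;x^\star)\ge\varphi(x^\star)\qquad\text{for all }z\in\operatorname{dom}g\setminus\{x^\star\}.
$$

In [16, Thm. 5.11], semidifferentiability makes $R_\gamma(x^\star)$ a singleton. The Jacobian thus exists, (4.8) holds, and Theorem 4.4 applies.

**Remark 4.6** (Nonmonotone linesearch). The proof of [16, Thm. 5.11] invokes [16, Thm. 5.9]. That result requires $p_k=1$ eventually and $\|d^k\|\le D\|r^k\|$ for a constant $D$, although the statement of Theorem 5.11 lists neither condition. Theorem 4.4 needs neither, so it establishes the statement as written.

**Example 4.7** (A multivalued residual). Consider a symmetric version of [16, Ex. 4.9]: $f(x)=x^2/2$ and $g=\delta_C$, with $C=\{0\}\cup\{\pm1/m: m=1,2,\dots\}$. Then $T_\gamma(x)$ is the projection of $(1-\gamma)x$ onto $C$, which is two-valued at points arbitrarily close to the strong minimum $0$. Arguments based on strict differentiability do not apply. However, $\operatorname{dist}(y,C)\le y^2$ for $|y|\le1$, so $R_\gamma$ is differentiable at $0$ with $J=1$. Theorem 4.3 covers this case.

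## 5. Conclusions

Superlinear convergence of ZeroFPR follows from the bounds (3.1) and a first-order expansion of the residual at one point. Chaining the bounds along a line shows that the Jacobian is nonsingular, and applying them at the minimizer shows that unit steps are accepted. Nonsingularity also turns the square-summable residuals of the linesearch into square-summable errors. Under (4.8), one telescoping sum then gives the Dennis-Moré condition for Broyden's method.

## Appendix A. Proofs of Section 3

*Proof of Proposition 3.2.* Local minimality and the quadratic upper bound on $f$ give $q_t(w)\ge-L_f\|w\|^2$ whenever $\|tw\|$ is small. Taking recovery sequences, we get $q\ge-L_f\|\cdot\|^2$. Since $L_f<1/\gamma$, the function $q+\frac1\gamma\|\cdot-u\|^2$ is a strongly convex quadratic on $S$. It therefore has a unique minimizer $Pu$, which is linear in $u$.

Put $Q=I-\gamma\nabla^2f(x^\star)$. We show that $T_\gamma$ has Jacobian $PQ$ at $x^\star$, so that $R_\gamma$ has Jacobian $\frac1\gamma(I-PQ)$. Take any sequences

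$$
x_j=x^\star+t_jv_j,\qquad \bar x_j=x^\star+t_jw_j\in T_\gamma(x_j),\qquad t_j\downarrow0,\quad\|v_j\|=1 .
$$

We must prove that $w_j-PQv_j\to0$.

Fact 2.1 gives $\bar x_j\to x^\star$, so eventually $\varphi(\bar x_j)\ge\varphi(x^\star)$. Then (3.1) with $z=x^\star$ yields $a\|v_j-w_j\|^2\le b$. Thus $(v_j,w_j)$ is bounded, and it suffices to show that $w=PQv$ whenever a subsequence converges to $(v,w)$.

Along such a subsequence,

$$
u_j:=v_j-\gamma\,\frac{\nabla f(x_j)-\nabla f(x^\star)}{t_j}\ \longrightarrow\ Qv .
$$

Completing the square gives

$$
\ell_\gamma(x^\star+t_j\xi;\,x_j)=c_j+\tfrac{t_j^2}2\Bigl[q_{t_j}(\xi)+\tfrac1\gamma\|\xi-u_j\|^2\Bigr],
$$

with $c_j$ independent of $\xi$. Hence $w_j$ minimizes the bracket. Compare $w_j$ with a recovery sequence for $PQv$ and pass to the lower limit:

$$
q(w)+\tfrac1\gamma\|w-Qv\|^2\le q(PQv)+\tfrac1\gamma\|PQv-Qv\|^2 .
$$

By uniqueness of the minimizer, $w=PQv$. ∎
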